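# PEEL: Splitting Causal Discovery into Its Smallest Subproblems with an Optimal Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-and-merge methods for causal discovery help only when splitting is cheaper than learning the graph. For $n$ variables with at most $d$ parents each, Cai, Zhang and Hao stated that a randomized search finds a causal cut with at least $n/(2d+2)$ variables on each side. That search takes exponentially many independence tests in the worst case, and so does learning the graph. We give a deterministic algorithm that uses $O(n^2+nd^2)$ tests on every faithful DAG. It finds the finest possible split, which consists of at most $n$ subproblems of at most $d+1$ variables, and its test count is optimal for this task. With no further tests it yields a causal cut with $(1-o(1))\,n\ln d/d$ variables on each side as $d\to\infty$. This size is optimal up to a factor $2+o(1)$, and we prove that cuts satisfying the original separation criterion cannot always exceed order $n/d$. The splitting guarantees extend to latent confounders.

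## 1 Introduction

Predicting the effect of an intervention requires the causal structure of a system, and often this structure must be learned from observations. The methods that do so become expensive and unreliable as the number of variables grows.

The SADA framework of Cai, Zhang and Hao [1] addresses this by splitting the variables, solving the parts with a basic causal solver, and merging the answers. A split is a *causal cut* $(C,V_1,V_2)$, a partition with no edge between $V_1$ and $V_2$. Theorem 1 of [1] states that, for in-degree at most $d$, a randomized greedy search achieves $\min\{|V_1|,|V_2|\}\ge n/(2d+2)$ with probability at least $1/2$. Theorem 2 of [1] states that merging loses no accuracy.

This guarantee has three limitations. First, the search enumerates conditioning sets. Second, the theorem cannot be iterated, because a subproblem is a marginal and need not be faithful to a sparse DAG. Third, its proof constructs a large cut but does not show that the search finds one. On the edgeless graph, the printed search sends every variable after the seed pair to $V_2$ and returns $|V_1|=1$. One could instead learn the graph and then cut it, but learning requires $\Omega(n^2+nd\,2^d)$ conditional independence (CI) tests [6].

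We show that splitting is exponentially cheaper than learning. Our algorithm, PEEL, is deterministic, runs in polynomial time, and makes at most $\binom n2+3n\binom d2$ CI tests. It has the following guarantees.

- **Subproblems.** It returns exactly the inclusion-maximal families $\{v\}\cup\mathrm{Pa}(v)$ (Theorem 1). This requires $\Omega(n^2+nd^2)$ tests, even with randomization (Theorem 5).
- **Certified cuts.** It finds a cut of size at least $\lfloor n/(d+2)\rfloor$ with $V_1\perp V_2\mid C$ (Theorem 2). On some DAGs, every cut satisfying the separation criterion of [1] has size below $32n/d$ (Theorem 6).
- **General cuts.** It passes that barrier with a cut of size $(1-o(1))\,n\ln d/d$ (Theorem 2). This improves the bound of [1] by a factor of about $2\ln d$ and is optimal up to $2+o(1)$ (Theorem 7).
- **Merging.** The true DAG is recovered with $O(nd^2)$ further tests, even if the solver returns only a causal order for each subproblem (Theorem 3).

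Section 2 discusses earlier work and Section 3 presents the algorithms. Sections 4 and 5 analyze them with reliable and with vulnerable tests. Section 6 proves the matching limits, and Section 7 concludes.

## 2 Related Work

Divide-and-conquer structure learning includes the recursive decomposition of Xie and Geng [2], SADA [1], its successor CAPA [3], and partitions of a given superstructure [4]. DiCoLa [5] extends the approach to latent variables. These works show that local solutions can be merged. We know of none that bounds the final subproblems in terms of the in-degree.

A second line of work counts the CI tests needed to learn the equivalence class. MARVEL uses $O(n^2+nd^2\,2^d)$ tests, and L-MARVEL has an analogous bound with latent variables [6]. GAS uses $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph [8]. Shiragur, Zhang and Uhler [9] learn a coarse ordered partition with $O(n^5)$ tests, with no guarantee on the sizes of its parts. Finding a Bayesian network with the fewest parameters is NP-hard for general distributions, even with a CI oracle [10].

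The closest work is the algorithm $\mathrm{RSL}_D$ of Mokhtarian, Akbari, Jamshidi, Etesami and Kiyavash [7]. It learns *diamond-free* DAGs with $O(n^2+nd^3)$ tests by repeatedly removing a variable whose Markov boundary passes a completeness check. We take that check, and the local updating of boundaries, from their work. The fully observed case of the last assertion of our Lemma 3 is essentially their Lemma 11. Their guarantee relies on the remaining variables staying faithful to a DAG, which fails on general graphs. We contribute an invariant that survives this failure, the exact identification of the maximal families, and a rule that reduces the number of checks from $O(nd)$ to $2n$.

Three other ingredients have precedents. Our blocks are districts together with their parents, as in Richardson [12]. The greedy count in Theorem 2(b) and the random graph in Theorem 7 adapt standard arguments for empty pairs in bipartite graphs [13, 14]. Theorem 5 uses the edge-deletion technique of [6, 15].

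## 3 PEEL Framework

### 3.1 Preliminaries

Let $G$ be a DAG on a set $W$, and let $V\subseteq W$ be the $n$ observed variables. The setting of [1] is $W=V$. Write $\mathrm{Fa}(w)=\{w\}\cup\mathrm{Pa}(w)$ for the *family* of $w$, and $\mathrm{An}(X)$ for $X$ together with its ancestors. The word "last" refers to a fixed topological order of $G$, which the algorithms do not know.

We assume faithfulness: independence among subsets of $V$ coincides with d-separation in $G$. A *CI test* asks whether $x\perp y\mid S$ for single variables $x,y$ and a set $S\subseteq V\setminus\{x,y\}$.

We use the moralization criterion [11]. The *moral graph* of $\mathrm{An}(X)$ joins two vertices if both lie in $\mathrm{Fa}(w)$ for some $w\in\mathrm{An}(X)$. A set $S$ d-separates $A$ from $A'$ if and only if it separates them in the moral graph of $\mathrm{An}(A\cup A'\cup S)$.

**Definition 1 (Causal cut).** A partition $(C,V_1,V_2)$ of $V$ is a *causal cut* if every $u\in V_1$ and $v\in V_2$ are independent given some subset of $V\setminus\{u,v\}$. It is *certified* if these subsets can be chosen inside $C$. Its *size* is $\min\{|V_1|,|V_2|\}$.

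For $W=V$, a causal cut is a partition with no edge between $V_1$ and $V_2$, as in [1]. Being certified is the criterion of Lemma 1 of [1], on which SADA's search is based.

**Definition 2 (Block).** Let $X\subseteq V$. Two vertices $w,w'\in\mathrm{An}(X)$ are *$X$-linked* if $\mathrm{Fa}(w)\cap\mathrm{Fa}(w')$ contains a vertex outside $X$. The connected components of this relation on $\mathrm{An}(X)$ are the *$X$-classes*. Each class $D$ defines the *$X$-block*
$$X\cap\bigcup_{w\in D}\mathrm{Fa}(w).$$

Throughout, **every $V$-block has at most $d+1$ elements**. When $W=V$, the $V$-blocks are the families, so this says that the in-degree is at most $d$.

The *Markov network* $M_X$ joins $x,y\in X$ when $x\not\perp y\mid X\setminus\{x,y\}$. Let $N_X[v]$ consist of $v$ and its neighbors in $M_X$.

**Lemma 1.** For disjoint nonempty $A,A'\subseteq X$, we have $A\perp A'\mid X\setminus(A\cup A')$ if and only if no $X$-block meets both $A$ and $A'$. In particular, $N_X[v]$ is the union of the $X$-blocks containing $v$.

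*Proof.* By moralization, dependence holds exactly when the moral graph of $\mathrm{An}(X)$ has a walk from $A$ to $A'$ whose interior vertices lie outside $X$. Each step of such a walk lies in a family, and consecutive families share a vertex outside $X$. So both endpoints lie in one block. Conversely, two members of a block are joined by a chain of families in which consecutive families share a vertex outside $X$. The shared vertices form the interior of the required walk. ∎

### 3.2 Framework

PEEL removes one variable at a time. It removes $v$ when the Markov network of $N_X[v]$, taken on its own, is complete. When this check fails, the network is stored and used to rule out later candidates. A clique of a stored graph is understood to be a subset of that graph's vertices. Ties are broken by a fixed indexing of $V$.

**Algorithm 1: PEEL**

1. Set $X=V$, $\mathcal L=\emptyset$ and $t=0$. Compute $M_V$ with $\binom n2$ tests.
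2. While $X\ne\emptyset$:
   - **Select.** Call $u\in X$ *admissible* if $N_X[u]$ is a clique of $L$ for every $(z,L)\in\mathcal L$ with $z\in N_X[u]$. Choose an admissible $v$ with $|N_X[v]|$ smallest, and put $Q=N_X[v]$.
   - **Check.** Compute $M_Q$: join $v$ to the rest of $Q$, and test $x\perp y\mid Q\setminus\{x,y\}$ for each pair $x,y\in Q\setminus\{v\}$.
   - **Store.** If $M_Q$ is not complete, add $(v,M_Q)$ to $\mathcal L$.
   - **Remove.** Otherwise increase $t$ by one and record $v_t=v$ and $B_t=Q$. For each pair $x,y\in Q\setminus\{v\}$, delete the edge $xy$ from $M_X$ if $x\perp y\mid N_X[x]\setminus\{x,y,v\}$. Then delete $v$ from $X$ and from the network.
3. Return all $(v_t,B_t)$. The *subproblems* are the inclusion-maximal sets among $B_1,\dots,B_n$.

The algorithm does not need to know $d$. As an example, take the edges $1\to2\to3\to4$ and $1\to4$. Then $M_V$ has every edge except $\{2,4\}$, and the run is as follows.

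| Selected | $Q$ | Outcome |
|---|---|---|
| 2 | $\{1,2,3\}$ | $1\perp3\mid2$, so the path 1–2–3 is stored |
| 4 | $\{1,3,4\}$ | removed, and the edge $\{1,3\}$ is deleted |
| 1 | $\{1,2\}$ | removed |
| 2 | $\{2,3\}$ | removed |
| 3 | $\{3\}$ | removed |

A removed variable need not be a sink. Take $p\to a\leftarrow v\to b\leftarrow q$, and add a common child of all five variables. Then $v$ passes the check, but no DAG is faithful to the marginal without $v$. For this reason the analysis tracks blocks.

### 3.3 Finding Causal Cut

Cuts are read off the output of Algorithm 1 with no further tests. The value of $d$ may be taken to be $\max_t|B_t|-1$.

**Algorithm 2: Finding Causal Cuts**

- **(a)** Let $s=\lfloor n/(d+2)\rfloor$. Put $V_1=\{v_1,\dots,v_s\}$ and $V_2=V\setminus(B_1\cup\dots\cup B_s)$.
- **(b)** Let $\lambda=\ln d$, $b=\lceil n/\lambda\rceil$ and $s=\lfloor(\lambda-2\ln\lambda-2)\,n/d\rfloor$. Start from $V_1=\{v_1,\dots,v_b\}$ and $V_2=\emptyset$, and repeat the following $s$ times. Among $\{v_{b+1},\dots,v_n\}\setminus V_2$, choose the variable $y$ lying in $B_t$ for the fewest $v_t\in V_1$. Add $y$ to $V_2$, and delete those $v_t$ from $V_1$.

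In both cases, $C$ consists of the remaining variables.

### 3.4 Merging Partial Results

For merging we assume $W=V$. For each subproblem $Q$ and each $v\in Q$, the basic causal solver proposes a set $P_Q(v)\subseteq Q\setminus\{v\}$ of parents.

**Algorithm 3: Merging Results.** For each $v\in V$:

1. Start from $P=\emptyset$.
2. For each subproblem $Q\ni v$, replace $P$ by $P_Q(v)$ if some $x\in P_Q(v)\setminus P$ has $x\not\perp v\mid P$.
3. Return $\{x\in P: x\not\perp v\mid P\setminus\{x\}\}$ as the parent set of $v$.

## 4 Analysis under Reliable Conditional Independence Tests

**Assumption 1.** Every CI test returns the correct answer.

### 4.1 Effectiveness on Scale Reduction

We first determine how blocks behave under marginalization.

**Lemma 2.** Let $Y\subseteq X\subseteq V$.

(a) If the block of an $X$-class $D$ is contained in $Y$, then $D$ is a $Y$-class with the same block.

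(b) If $N_X[v]\subseteq Y$, then the $Y$-blocks containing $v$ are exactly the $X$-blocks containing $v$.

*Proof.* (a) From any $w\in D$, follow a directed path until it first reaches $X$. Every edge of this path has its tail outside $X$, so its endpoints are $X$-linked. The path therefore ends in $D\cap X\subseteq Y$. Hence $D\subseteq\mathrm{An}(Y)$.

For $w\in D$ we have $\mathrm{Fa}(w)\cap X\subseteq Y$, so $\mathrm{Fa}(w)\setminus X=\mathrm{Fa}(w)\setminus Y$. Thus $w$ is $Y$-linked to a vertex of $\mathrm{An}(Y)$ exactly when it is $X$-linked to that vertex. So $D$ is connected and closed under $Y$-links, and its block is unchanged.

(b) The $X$-blocks containing $v$ lie in $Y$, so they are $Y$-blocks by (a). Conversely, suppose the block of a $Y$-class $D'$ contains $v$, and choose $w\in D'$ with $v\in\mathrm{Fa}(w)$. The $X$-class $D$ of $w$ has a block containing $v$. By (a), $D$ is a $Y$-class, so $D=D'$. ∎

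**Lemma 3.** The last vertex of any nonempty $X\subseteq V$ lies in exactly one $X$-block.

Moreover, let $Q=N_X[v]$ and let $\ell$ be the last vertex of $Q$. Then $N_Q[\ell]$ is an inclusion-maximal $X$-block containing $v$. The set $Q$ is an $X$-block if and only if $M_Q$ is complete.

*Proof.* The last vertex of $X$ has no child in $\mathrm{An}(X)$. It therefore belongs to only one of the families in Definition 2, namely its own.

Since $\ell\in N_X[v]$, some $X$-block $B$ contains $v$ and $\ell$. It is a $Q$-block by Lemma 2(b). By the first assertion it is the only $Q$-block containing $\ell$, so $B=N_Q[\ell]$. Any $X$-block containing $B$ also contains $v$ and $\ell$, so it equals $B$ by the same argument.

If $M_Q$ is complete, then $B=Q$. If $Q$ is an $X$-block, then it is a $Q$-block, and $M_Q$ is complete by Lemma 1. ∎

**Lemma 4.** Suppose $Q=N_X[v]$ is an $X$-block, and let $X'=X\setminus\{v\}$. Every $X$-block avoiding $v$ is an $X'$-block, and every other $X'$-block is contained in $Q$. Consequently, every $X'$-block lies in an $X$-block, and the Remove step computes $M_{X'}$.

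*Proof.* The first claim is Lemma 2(a). Let $D'$ be an $X'$-class. If some $w\in D'$ belongs to an $X$-class $D$ whose block avoids $v$, then $D'=D$ by Lemma 2(a). Otherwise $\mathrm{Fa}(w)\cap X\subseteq N_X[v]=Q$ for every $w\in D'$, so the block of $D'$ lies in $Q$.

It follows that $M_X$ and $M_{X'}$ agree on all pairs of $X'$ that are not contained in $Q$. For $x,y\in Q\setminus\{v\}$, put $Y=N_X[x]\setminus\{v\}$. Then $N_{X'}[x]\subseteq Y\subseteq X'$. By Lemma 2(b), $xy$ is an edge of $M_{X'}$ exactly when $x\not\perp y\mid Y\setminus\{x,y\}$. This is the test made in the Remove step. ∎

**Theorem 1.** Algorithm 1 runs in polynomial time and makes at most
$$\binom n2+3n\binom d2$$
CI tests. Its subproblems are exactly the inclusion-maximal $V$-blocks, and every $B_t$ has at most $d+1$ elements. In particular, when $W=V$, the subproblems are the inclusion-maximal families of $G$.

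*Proof.* By Lemma 2(b), $v$ is adjacent to all other vertices of $M_Q$, so the Check step computes $M_Q$ correctly. By Lemma 3, a variable $v$ is removed only when $N_X[v]$ is an $X$-block. Lemma 4 and induction then show that $M_X$ is always correct and that the following holds.

$(\ast)$ If $X'$ is a later value of $X$, then every $X'$-block is contained in an $X$-block.

*A small admissible vertex always exists.* Let $u$ be the last vertex of $X$. By Lemma 3, $N_X[u]$ is an $X$-block, and by $(\ast)$ it has at most $d+1$ elements.

Suppose $(z,M_Q)$ was stored when the remaining set was $X_0$, and that $z\in N_X[u]$. By $(\ast)$, $N_X[u]$ lies in an $X_0$-block. That block contains $z$, and $Q=N_{X_0}[z]$, so it is a $Q$-block by Lemma 2(b). Hence $N_X[u]$ is a clique of $M_Q$, and $u$ is admissible. Every check therefore has $|Q|\le d+1$.

*At most $n$ checks fail.* To a failed check of $v$, with current sets $X$ and $Q$, assign the set $B=N_Q[\ell]$, where $\ell$ is the last vertex of $Q$. By Lemma 3, $B$ is a maximal $X$-block, $v\in B$, and $B\subsetneq Q$.

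Suppose a later failed check, on a set $Q'$, is assigned the same $B$. Then $v,\ell\in B\subsetneq Q'$. The later candidate was admissible and $v\in Q'$, so $Q'$ is a clique of $M_Q$. As $Q'$ contains $\ell$, this gives $Q'\subseteq N_Q[\ell]=B$, a contradiction. Different failed checks thus receive different sets, and in particular the algorithm terminates.

Let $X_t$ denote the remaining set just before $v_t$ is removed, and let $v_t$ be the first member of $B$ to be removed. Then $B\subseteq X_t\subseteq X$, so $B$ is an $X_t$-block by Lemma 2(a). Hence $B\subseteq B_t$. By $(\ast)$, $B_t$ lies in an $X$-block, and maximality of $B$ forces $B=B_t$. The assigned sets are therefore distinct members of $\{B_1,\dots,B_n\}$, so there are at most $n$ of them.

*Cost.* There are at most $2n$ checks and exactly $n$ removals. Each uses at most $\binom d2$ tests. Since at most $n$ graphs are stored, the running time is polynomial.

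*Output.* Every $B_t$ lies in a $V$-block by $(\ast)$. Conversely, let $F$ be a $V$-block and let $v_t$ be its first removed member. Then $F$ is an $X_t$-block by Lemma 2(a), so
$$F\subseteq B_t. \tag{1}$$
The two collections therefore have the same maximal members. ∎

The next corollary states in what sense this split is the finest possible.

**Corollary 1.** Let $H$ be the DAG in which $v_t$ has parents $B_t\setminus\{v_t\}$. The distribution of $V$ is Markov to $H$. If it is Markov to a DAG $H'$ on $V$, then every subproblem lies in a family of $H'$. Hence $H$ has the smallest maximum in-degree among all such DAGs.

*Proof.* Lemma 1 gives
$$v_t\perp X_t\setminus B_t\mid B_t\setminus\{v_t\}. \tag{2}$$
This is the ordered Markov property for $H$.

Now let $F$ be a $V$-block. Take a topological order of $H'$, let $z$ be the final member of $F$ in that order, and let $Y$ be the prefix ending at $z$. By Lemma 2(a), $F$ is a $Y$-block. So $z\not\perp y\mid Y\setminus\{z,y\}$ for every $y\in F\setminus\{z\}$. The Markov property of $H'$ forces each such $y$ to be a parent of $z$. ∎

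We can now strengthen the cut guarantee of [1].

**Theorem 2.** With the tests of Algorithm 1 and no others:

(a) Algorithm 2(a) returns a certified causal cut of size at least $\lfloor n/(d+2)\rfloor$, and $V_1\perp V_2\mid C$.

(b) If $d\ge250$ and $n\ge3d\ln d$, Algorithm 2(b) returns a causal cut of size at least
$$\Big\lfloor\frac nd\,(\ln d-2\ln\ln d-2)\Big\rfloor .$$
Each pair across this cut is separated by at most $d$ variables.

*Proof.* (a) We have $|V_1|=s$ and $|V_2|\ge n-s(d+1)\ge s$. If a $V$-block meets $V_1$, its first removed member is some $v_t$ with $t\le s$. By (1), the block lies in $B_t$ and so avoids $V_2$. Lemma 1 gives $V_1\perp V_2\mid C$.

(b) If $v_t\in V_1$ and $y\in V_2$ at the end, then $y\in X_t\setminus B_t$. By (2), the set $B_t\setminus\{v_t\}$ separates them. Also $|V_2|=s$, so it remains to bound $|V_1|$.

The hypotheses give $\lambda>2$, $s\ge0$ and $2\lambda^2\le d$. Hence $s\le n\lambda/d\le n/(2\lambda)$. They also give $d+1\le n/(2\lambda)$. Therefore $b+s+d\le2n/\lambda$.

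Each round has at least $n-b-s$ candidates for $y$, and each $B_t$ with $t\le b$ contains at most $d$ of them. So a round deletes at most a fraction $d/(n-b-s)$ of $V_1$. Using $1-x\ge e^{-x/(1-x)}$, we obtain
$$|V_1|\ \ge\ b\exp\Big(-\frac{sd}{n-b-s-d}\Big)\ \ge\ \frac n\lambda\exp\Big(-\frac{\lambda-2-2\ln\lambda}{1-2/\lambda}\Big).$$
The fraction in the last exponent equals $\lambda-2\ln\lambda/(1-2/\lambda)$, which is at most $\lambda-2\ln\lambda$. Thus $|V_1|\ge n\lambda/d\ge s$. ∎

The separating sets in (b) may contain other members of $V_1$. Theorem 6 shows that separators outside $C$ are necessary for a cut of this size.

### 4.2 Recall and Precision on Result Causal Edges

**Assumption 2.** The set $P_Q(v)$ contains every parent of $v$ that lies in $Q$, and contains no descendant of $v$.

A solver that is reliable in the sense of [1] satisfies this assumption. So does a solver that only orders $Q$ consistently with ancestry in $G$ and reports all predecessors of $v$.

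**Theorem 3.** Let $W=V$. Under Assumptions 1 and 2, Algorithm 3 returns $G$. It makes at most $nd(d+2)$ tests, each conditioning on at most $d$ variables.

*Proof.* Fix $v$. At all times, $P$ consists of at most $d$ non-descendants of $v$. Once $P\supseteq\mathrm{Pa}(v)$, the local Markov property makes every tested $x$ independent of $v$ given $P$, so $P$ never changes again.

By Theorem 1, some subproblem $Q$ contains $\mathrm{Fa}(v)$, and then $P_Q(v)\supseteq\mathrm{Pa}(v)$. If $P$ misses a parent when this $Q$ is processed, that parent is dependent on $v$ given $P$, and $P$ is replaced by $P_Q(v)$. So step 2 ends with $P\supseteq\mathrm{Pa}(v)$. Step 3 keeps the parents by faithfulness and discards the other variables by the local Markov property.

Over all $v$, step 2 uses at most $d(d+1)$ tests for each of at most $n$ subproblems. Step 3 uses at most $nd$ tests. ∎

## 5 Analysis under Vulnerable Conditional Independence Tests

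We now allow errors of both types, as in Assumption 6 of [1].

**Assumption 3.** On one batch of samples, each CI test errs with probability at most $\eta<1/2$.

**Theorem 4.** Let $T=\binom n2+3n\binom d2$ and $0<\delta<1$. Answer every test by majority vote over the same $r$ independent batches, where
$$r\ge\frac{\ln(T/\delta)}{2(1/2-\eta)^2}.$$
With probability at least $1-\delta$, Algorithms 1 and 2 behave exactly as they do under Assumption 1.

*Proof.* The error-free run makes a list of at most $T$ tests, and this list does not depend on the samples. By Hoeffding's inequality, each vote on the list is wrong with probability at most $e^{-2r(1/2-\eta)^2}\le\delta/T$. If none is wrong, the actual run follows the error-free run step by step. ∎

Thus $O(\log(n/\delta))$ batches suffice for fixed $\eta$, with no assumption that different tests err independently.

This does not make the batches small. The first step of Algorithm 1 conditions on $n-2$ variables, so our guarantees concern the number of tests and do not settle the small-sample question raised in [1]. If $M_V$ is obtained by other means and has maximum degree $\Delta$, every remaining test conditions on fewer than $\Delta$ variables.

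## 6 Limits of Scale Reduction

All constructions in this section have $W=V$.

### 6.1 Number of Tests

**Theorem 5.** Let $1\le d<n$ and $k=\min\{d,\lfloor n/2\rfloor\}$. Suppose an algorithm uses only CI tests and, on every DAG of in-degree at most $d$, outputs the maximal families with probability at least $2/3$. Then on some such DAG its expected number of tests is at least
$$\frac13\max\Big\{\binom n2,\ (n-k)\binom k2\Big\}=\Omega(n^2+nd^2).$$

*Proof.* Suppose $G_0$ and $G'$ have different maximal families, and their answers differ only on a set $\mathcal T$ of tests. Run the algorithm on both with the same random bits. The runs agree until a test in $\mathcal T$ is made, so on $G_0$ such a test is made with probability at least $1/3$. It suffices to find many alternatives to one $G_0$ whose sets $\mathcal T$ are disjoint.

If $G_0$ is edgeless, adding an edge $x\to y$ changes only the tests of the pair $\{x,y\}$. This gives $\binom n2$ alternatives.

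For $k\ge2$, let $G_0$ consist of a complete DAG on a $k$-set $K$, together with a set $R$ of $n-k$ vertices whose parent set is $K$. For $r\in R$ and $\{a,b\}\subseteq K$, define $G'$ as follows. Order $K\cup\{r\}$ with $r$ first and $a,b$ at the end, and insert all forward edges except the one between $a$ and $b$. The other members of $R$ keep the parent set $K$. Both DAGs have in-degree at most $k$. The set $K\cup\{r\}$ is a maximal family of $G_0$ but is not a family of $G'$.

In both DAGs, two members of $R$ are separated by exactly the sets containing $K$. Indeed, each vertex of $K$ is a non-collider on a two-edge path between them, and at least one of the two is a sink with parent set $K$.

The only other nonadjacent pair is $\{a,b\}$ in $G'$. A separator of this pair must contain their common parents and avoid their common children, so it must be $(K\cup\{r\})\setminus\{a,b\}$. Hence $\mathcal T$ is a single test, and that test determines $r$ and $\{a,b\}$. This gives $(n-k)\binom k2$ alternatives. ∎

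### 6.2 Size of Certified Cuts

**Theorem 6.** Let $m\ge q\ge8$ be integers, and put $n=qm$ and $d=4q$. There is a DAG on $n$ vertices with in-degree at most $d$ in which every certified causal cut has size less than $8m=32n/d$.

*Proof.* Arrange the vertices in $q$ layers $T_1,\dots,T_q$ and $m$ columns, and order them layer by layer. Insert the following edges, with all matchings uniformly random and independent:

1. an edge from each vertex to its successor in the order;
2. edges from each vertex to all later vertices of its column;
3. $q$ perfect matchings from $T_j$ to $T_{j+1}$, for each $j<q$;
4. two perfect matchings from $T_h$ to $T_j$, whenever $j\ge h+2$.

Every in-degree is at most $1+(q-1)+q+2(q-2)\le d$.

Consider an index $i$ and an $m$-set $U\subseteq T_1\cup\dots\cup T_i$. For $i<j<q$, let $Y_j$ be the set of children of $U$ in $T_{j+1}$. Let $Z_j$ be the set of vertices of $T_j$ with no child in $Y_j$. We claim that, with positive probability,
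$$\sum_{i<j<q}|Z_j|<4m\qquad\text{for all }i\text{ and }U. \tag{3}$$

Suppose (3) fails. Put $\xi_j=q|Z_j|/m\in[0,q]$ and $J=\{j:\xi_j\ge2\}$. Then $\sum_j\xi_j\ge4q$, so $\sum_{j\in J}\xi_j\ge2q$.

For a union bound, fix $i$, $U$, $J$ and sets $(Y_j,Z_j)_{j\in J}$ with these numerical properties. For each $j\in J$, the type 4 matchings into $T_{j+1}$ must send $U$ into $Y_j$. The type 3 matchings must send $Z_j$ outside $Y_j$.

A random matching sends a given $k$-set into a given set of density $y$ with probability at most $y^k$. With $y=|Y_j|/m$ and $\xi=\xi_j$, the event for $j$ therefore has probability at most $\big(y^2(1-y)^{\xi}\big)^m$. The base is largest at $y=2/(2+\xi)$. Since $(1+2/\xi)^\xi\ge4$ for $\xi\ge2$,
$$y^2(1-y)^\xi\le\frac1{(2+\xi)^2}\le\frac1{4(1+\xi)}.$$

Different values of $j$ involve different matchings. Concavity of the logarithm gives $1+\xi_j\ge(1+q)^{\xi_j/q}$. The fixed configuration thus occurs with probability at most $4^{-m|J|}(1+q)^{-2m}$.

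There are at most $q$ choices of $i$, $(eq)^m$ choices of $U$, and $2^q$ choices of $J$. Given $J$, there are at most $4^{m|J|}$ choices of the sets $Y_j$ and $Z_j$. So (3) fails with probability at most
$$q\,2^q\Big(\frac{eq}{(1+q)^2}\Big)^m\le q\,2^q\,3^{-m}<1.$$

Fix matchings satisfying (3), and let $(C,V_1,V_2)$ be a partition with $|V_1|,|V_2|\ge8m$. Let $i$ be the least index such that $T_1\cup\dots\cup T_i$ contains $m$ vertices of one side. By symmetry assume this side is $V_2$, and let $U$ consist of $m$ such vertices.

Fewer than $2m$ vertices of $V_1$ lie in the first $i$ layers, so more than $6m$ lie in later layers. From these, discard the final two in each column, or all of them if the column has fewer. More than $4m$ remain. Each remaining vertex $x\in T_j$ has a child $u\in V_1$ in its own column, at least two layers later. In particular, $i<j<q$.

By (3), some remaining $x\in T_j$ is not in $Z_j$. So $x$ has a common child $c\in T_{j+1}$ with some $v\in U$. The type 1 edges make $c$ an ancestor of $u$. For every $S\subseteq C$, the moral graph of $\mathrm{An}(\{u,v\}\cup S)$ therefore contains the path $u-x-v$, and $x\notin S$. No subset of $C$ separates $u$ from $v$, so the partition is not a certified cut. ∎

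Theorems 2(a) and 6 show that the best guarantee for certified cuts is $\Theta(n/d)$. No improvement to the search for such cuts can match Theorem 2(b) for large $d$.

### 6.3 Size of General Cuts

**Theorem 7.** For every $\varepsilon>0$, every sufficiently large $d$ and every $n\ge d$, there is a DAG on $n$ vertices with in-degree at most $d$ in which every causal cut has size at most $(2+\varepsilon)\,n\ln d/d$.

*Proof.* Fix a small $\gamma>0$. Put $N=\lceil(1+\gamma)n\rceil$, $p=(1-\gamma)d/N$ and $s=\lceil2\ln d/p\rceil$. Take a random graph on $N$ vertices with edge probability $p$.

By Chernoff's bound, a vertex has degree above $d$ with probability at most $e^{-\gamma^2d/2}$. For large $d$, Markov's inequality shows that at most $\gamma n$ vertices have degree above $d$, with probability at least $1/2$.

Also $eN/s\le ed/(2\ln d)\le d/2$. The expected number of pairs of disjoint $s$-sets with no edge between them is therefore at most
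$$(eN/s)^{2s}e^{-ps^2}\le(d/2)^{2s}d^{-2s}\le\tfrac14.$$

So some graph has at least $n$ vertices of degree at most $d$ and has no such pair. Keep $n$ of these vertices and orient the edges along any order. Every causal cut has size at most $s-1<2N\ln d/((1-\gamma)d)$. This is at most the stated bound when $\gamma$ is small and $d$ is large. ∎

## 7 Conclusion

A faithful causal discovery problem can be split into its maximal families with $\Theta(n^2+nd^2)$ CI tests, although learning its graph takes exponentially many in $d$. The same tests give causal cuts of the optimal order $n\ln d/d$ and certified cuts of the optimal order $n/d$. The splitting results also hold with latent confounders, with blocks in place of families.

The leading constants for both kinds of cut remain open. For general cuts the constant lies between 1 and 2. It also remains to evaluate PEEL empirically, and to find conditions under which its first step is reliable on small samples.
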